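# When Can Connection-minimal Abduction in $\mathcal{EL}$ Stop? Lower Bounds, and a Trichotomy for Non-generating Hidden Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connection-minimal abduction explains a missing subsumption in the description logic $\mathcal{EL}$ by hypotheses read off first-order prime implicates. Haifani, Koopmann, Tourret and Weidenbach cut the search for subset-minimal hypotheses at a quadratic Skolem depth, and ask for ways to stop earlier. We study this question for $\top$-free TBoxes in normal form and hypotheses written with atomic right-hand sides. Their bound is tight up to a constant factor, and it is NP-hard to tell problems that need a constant fraction of it from problems that need depth 0.

We then let the decision to stop depend on the hypotheses found so far. Assume that non-abducible names occur neither in the observation nor in axioms $A\sqsubseteq\exists r.B$. Fix the axioms in which they do occur, and let the rest of the problem vary. Stopping after $g\ge1$ levels without change is always correct if and only if the fixed axioms have a uniform interpolant of role depth at most $g$ that eliminates the non-abducible names. If there is no uniform interpolant, but an infinite axiomatization of bounded width can take its place, the hypotheses can still be listed with polynomial delay. In all other cases, deciding whether a list of hypotheses is complete is coNP-complete. Telling the three cases apart is ExpTime-complete.

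## 1 Introduction

When an ontology fails to entail an expected subsumption, TBox abduction proposes axioms that would restore it. Haifani et al. [8] introduced *connection minimality* to select, in the description logic $\mathcal{EL}$, hypotheses that are tied to both sides of the missing subsumption. Their method translates the problem into first-order clauses and builds hypotheses from ground prime implicates. There can be infinitely many such implicates. To find the subset-minimal hypotheses, they therefore limit the depth of Skolem terms to $n\times m$, where $n$ counts the atomic concepts of the translation and $m$ the existential restrictions of the TBox.

In their experiments this bound could reach a billion, while no hypothesis used a depth above 3. They suggest generating implicates level by level, stopping earlier, and looking for a direct method. They also leave the complexity open, with a doubly exponential upper estimate. The later integration of their tool into Protégé relies on a time limit [1].

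To see what makes early stopping delicate, consider the TBox

$$
\begin{aligned}
\mathsf{Shipment}&\sqsubseteq\exists\mathsf{holds}.\mathsf{Crate}, & \exists\mathsf{holds}.\mathsf{Battery}&\sqsubseteq\mathsf{Hazard},\\
\mathsf{Crate}&\sqsubseteq\exists\mathsf{holds}.\mathsf{Cell}, & \exists\mathsf{holds}.\mathsf{Hazard}&\sqsubseteq\mathsf{Restricted}
\end{aligned}
$$

and the observation $\mathsf{Shipment}\sqsubseteq\mathsf{Restricted}$. Depth 0 yields the observation itself, depth 1 yields $\mathsf{Crate}\sqsubseteq\mathsf{Hazard}$, and depth 2 yields $\mathsf{Cell}\sqsubseteq\mathsf{Battery}$. Now suppose that $\mathsf{Hazard}$ is *hidden*, that is, not allowed in hypotheses, like the names introduced by normalization. Then depth 1 yields nothing, although the most informative hypothesis is still to come.

Our results concern $\top$-free TBoxes in normal form, with hypotheses compared after splitting their right-hand sides. We first show that a bound computed in advance can hardly improve on $n\times m$. Even without hidden names, it is NP-hard to distinguish problems that need depth 0 from those that need depth at least $nm/33$.

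A procedure can do better by inspecting what it has found, and how much better depends on the hidden names. We assume that they occur neither in the observation nor in axioms $A\sqsubseteq\exists r.B$. We fix a set of axioms containing all their occurrences, the *kernel*, and let the rest of the problem vary. Two invariants of the kernel, its *depth* and its *width* (Sect. 3), then give a complete classification (Sect. 4).

| Kernel | Is it safe to stop after $g\ge1$ unchanged levels? | Testing a list for completeness | Listing the hypotheses |
|---|---|---|---|
| finite depth | iff $g\ge$ depth | in P | polynomial delay |
| infinite depth, finite width | for no $g$ | in P | polynomial delay |
| infinite width | for no $g$ | coNP-complete | not output-polynomial unless P = NP |

The closest earlier results are propositional. Lucchesi and Osborn [11] enumerate the minimal keys of a Horn theory, which can be done with polynomial delay [4]. Eiter and Makino [6] show that the explanations of a positive letter from a Horn theory can be listed efficiently, and that restricting the abducibles makes this intractable. Bienvenu [5] studies the complexity of concept abduction in $\mathcal{EL}$. Our algorithm uses the exchange argument of [11]. Our reductions reuse known patterns for proving relevance [11, 16] and enumeration [7] hard. What we add is the exact boundary: the lower bounds hold for *every* kernel outside the corresponding positive case.

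Uniform interpolation has served as a tool for abduction before [10], and its existence problem in $\mathcal{EL}$ is ExpTime-complete [13]. Here it turns out to characterize a stopping rule. Lutz and Sabellek [12] classify the evaluation of $\mathcal{EL}$ queries by the shape of minimal tree-like ABoxes. Our classification is similar in spirit, but has a different task and different invariants.

## 2 Preliminaries

We use the standard syntax and semantics of $\mathcal{EL}$ [2]. We identify a concept with its *description tree*, whose nodes $v$ carry sets $\ell(v)$ of concept names and whose edges carry roles. Unless stated otherwise, a TBox used as background knowledge is in normal form without $\top$, as in [8]. Its concept inclusions (CIs) thus have the shapes

$$A\sqsubseteq B,\qquad A_1\sqcap A_2\sqsubseteq B,\qquad \exists r.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B$$

for concept names $A,A_1,A_2,B$. We call CIs of the last shape *generating*.

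An *abduction problem* $\langle\mathcal T,\Sigma,C_1\sqsubseteq C_2\rangle$ consists of such a TBox, a set $\Sigma$ of *abducible* concept names, and concept names $C_1,C_2$ with $\mathcal T\not\models C_1\sqsubseteq C_2$. We write $N$ for its size. Let $\mathcal T^-$ be a copy of $\mathcal T$ with the same roles and a fresh name $A^-$ for each concept name $A$. The *translation* $\Phi$ of [8] consists of the Skolemized clauses of $\mathcal T$ and $\mathcal T^-$, together with $C_1(\mathtt{sk}_0)$ and $\neg C_2^-(\mathtt{sk}_0)$. Let $n$ be the number of concept names in $\Phi$, and $m$ the number of occurrences of existential restrictions in $\mathcal T$.

The *depth* $|t|$ of a ground term $t$ is its number of nested Skolem functions. Its *type* is $\tau(t)=\{A\in\Sigma\mid\Phi\models A(t)\}$. A ground clause

$$\varphi=\neg B_1^-(t_1)\vee\dots\vee\neg B_k^-(t_k)$$

is *matched* if $B_i\in\Sigma$ and $\tau(t_i)\neq\emptyset$ for all $i$. It is a *prime implicate* if $\Phi$ entails it but none of its proper subclauses. Its depth is $\max_i|t_i|$.

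**Definition 1.** The *constructible hypothesis* of a matched prime implicate $\varphi$ is

$$\mathcal H(\varphi)=\{\,\sqcap\,\tau(t_i)\sqsubseteq B_i\mid B_i\notin\tau(t_i)\,\}.$$

The set $\mathcal S$ consists of the subset-minimal constructible hypotheses. The set $\mathcal S_d$ consists of the subset-minimal hypotheses among those obtained from clauses of depth at most $d$.

This is the construction of [8], with each CI split into CIs with atomic right-hand sides. The solution trees used in [8] to derive the depth bound have the same form. Comparing unsplit CIs gives a different notion of subset minimality, which we do not study. Note that a member of $\mathcal S_d$ may be superseded by a smaller hypothesis at a later level.

The *completeness problem* asks, given an abduction problem and a list $\mathcal L$ of hypotheses, whether $\mathcal S\subseteq\mathcal L$. An algorithm listing $\mathcal S$ is *output-polynomial* if its running time is polynomial in $N+|\mathcal S|$. Its *delay* is the longest time it runs without producing a new member or halting.

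## 3 Kernels and Switches

We first isolate the part of a problem that involves hidden names.

**Definition 2 (Kernel).** A *kernel* is a normal-form TBox $\mathcal K$ without $\top$ and without generating CIs, whose concept names are divided into *hidden* names and a set $\Lambda$ of *visible* names. A problem $\langle\mathcal T,\Sigma,C_1\sqsubseteq C_2\rangle$ is *over* $\mathcal K$ if:

- $\mathcal T=\mathcal K\cup\mathcal V$, where no hidden name occurs in $\mathcal V$ or in the observation, and
- $\Sigma$ consists of all concept names of the problem that are not hidden.

Every problem whose observation and generating CIs use only abducible names is over some kernel, after dropping unused names from $\Sigma$. If all names are abducible, the empty kernel will do. The *visible signature* of $\mathcal K$ consists of $\Lambda$ and the roles of $\mathcal K$. We measure how hard it is to express the effect of $\mathcal K$ in this signature.

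**Definition 3 (Depth and Width).** A *rule* of $\mathcal K$ is a CI $D\sqsubseteq B$ entailed by $\mathcal K$, where $B\in\Lambda$ and $D$ is a $\top$-free concept over the visible signature. Its *depth* is the role depth of $D$. Its *width* is the number of non-root nodes of $D$ with a nonempty label.

A *basis* is a possibly infinite set of rules that entails all rules. The depth $\mathrm{dp}(\mathcal K)$ is the least $k$ such that the rules of depth at most $k$ form a basis, or $\infty$ if there is no such $k$. The width $\mathrm{wd}(\mathcal K)$ is defined likewise.

Treating conjunctions as sets, there are finitely many rules of each depth. Finite depth therefore implies finite width. A *uniform interpolant* of $\mathcal K$ is a finite $\mathcal{EL}$ TBox over the visible signature, not necessarily in normal form, that entails the same CIs over this signature as $\mathcal K$. The following link is proved in App. A.

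**Lemma 4.** *A kernel $\mathcal K$ has a uniform interpolant of role depth at most $g$ iff $\mathrm{dp}(\mathcal K)\le g$.*

For lower bounds we need concrete witnesses of large depth and width. Call a node of a description tree *closed* if its label contains every visible name that subsumes, with respect to $\mathcal K$, the subtree at that node.

**Definition 5 (Switch).** A *switch* is a description tree over the visible signature with distinct non-root nodes $v_1,\dots,v_k$ ($k\geq1$), called *marks*, and sets $\ell_i\subsetneq\ell(v_i)$, such that:

- **S1** the root is the only node that is not closed, and
- **S2** for each $i$, *lowering* $v_i$, that is, replacing its label by $\ell_i$, makes every node closed.

A switch yields something new only when all its marks carry their full labels. Partial progress leaves no visible trace, so it cannot be reported as a hypothesis. The definition adapts two familiar witnesses: trees that agree up to a large depth, used to refute the existence of uniform interpolants [13], and tuples that can be repaired in any one coordinate, used to show that a relation is not determined by its small projections [3].

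**Lemma 6.** *Let $\mathcal K$ be a kernel and $k\ge1$.*

1. *$\mathrm{wd}(\mathcal K)\ge k$ iff there is a switch with $k$ marks.*
2. *$\mathrm{dp}(\mathcal K)\ge k$ iff there is a switch with a mark at depth at least $k$.*
3. *If $\mathcal K$ is fixed and has infinite width, a switch with $k$ marks can be constructed in time polynomial in $k$.*

The proof is in App. B.

*Example 7.* Let $X$ and $Y$ be the hidden names.

- $\{\exists r.A\sqsubseteq X,\ \exists r.X\sqsubseteq B\}$ is the kernel of the shipment example. It has the basis $\{\exists r.\exists r.A\sqsubseteq B\}$, depth 2 and width 1.
- $\{A\sqsubseteq X,\ \exists r.X\sqsubseteq X,\ X\sqsubseteq B\}$ has the basis $\{(\exists r.)^jA\sqsubseteq B\mid j\ge0\}$, of width 1. Its depth is infinite: every $r$-path labeled $\emptyset,\{B\},\dots,\{B\},\{A,B\}$ is a switch whose last node can be lowered to $\{B\}$.
- $\{A\sqsubseteq X,\ \exists r.X\sqsubseteq Y,\ E\sqcap Y\sqsubseteq X,\ Y\sqsubseteq B\}$ has infinite width. Every $r$-path labeled $\emptyset,\{B,E\},\dots,\{B,E\},\{A\}$ is a switch whose inner nodes can each be lowered to $\{B\}$.

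## 4 Stopping the Search for Hypotheses

**Bounds Computed in Advance.** The bound $n\times m$ can be improved by at most a constant factor, even when nothing is hidden.

**Theorem 8.** *The following holds for problems in which all concept names are abducible.*

1. *For each $p\ge2$ there is a problem of size $O(p)$ with $nm=(8p+6)(4p+2)$ and $|\mathcal S|=2p(p+1)$, in which some member of $\mathcal S$ arises only from prime implicates of depth at least $p^2+p-1$ with at least $2^{p^2+p-1}$ literals.*
2. *From a CNF formula $\psi$ one can compute in polynomial time a problem such that $\mathcal S=\mathcal S_0$ if $\psi$ is unsatisfiable, and $\mathcal S\neq\mathcal S_d$ for all $d<nm/33$ if $\psi$ is satisfiable.*

Hence, unless P = NP, every polynomial-time procedure that always returns a sufficient depth returns at least $nm/33$ on infinitely many problems for which depth 0 suffices. The proof, in App. C, uses the folklore device of two cycles of coprime lengths.

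**Stopping after Unchanged Levels.** Say that a kernel has *patience* $g$ if, for every problem over it and every $d$, the equality $\mathcal S_d=\mathcal S_{d+g}$ implies $\mathcal S_d=\mathcal S$.

**Theorem 9.** *For every $g\ge1$, a kernel has patience $g$ iff it has a uniform interpolant of role depth at most $g$.*

In particular, when all names are abducible, one unchanged level certifies that the search is finished. For sufficiency (App. D), we replace the lowest levels of a derivation by their abducible consequences. For necessity (App. E), we surround a switch with axioms that make all unrelated hypotheses appear by depth 1. Nothing then changes until the search reaches the mark.

**Arbitrary Algorithms.** Without a uniform interpolant, another method may still recognize efficiently that a list is complete. The width determines whether it can.

**Theorem 10.** *Fix a kernel $\mathcal K$ of width $w$, and consider the problems over $\mathcal K$.*

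1. *If $w$ is finite, then $\mathcal S$ can be listed with delay $N^{2w+O(1)}$, and the completeness problem is in P.*
2. *If $w$ is infinite, then the completeness problem is coNP-complete, and no output-polynomial algorithm lists $\mathcal S$ unless P = NP.*
3. *Under the Exponential Time Hypothesis there are constants $c>0$ and $w_0$, independent of $\mathcal K$, such that for $w_0\le w<\infty$ no algorithm lists $\mathcal S$ in time $O((N+|\mathcal S|)^{cw})$.*

The algorithm (App. D) stores the hypotheses it has found and never builds a prime implicate. It solves the problems of Theorem 8(1) in polynomial time, whereas any method that writes out a prime implicate for each hypothesis needs time $2^{\Omega(p^2)}$. The lower bounds (App. E) replace the marks of a switch by the parts of a multipartite graph, so that a further hypothesis exists exactly when the graph has a clique meeting every part.

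The positive results also cover some kernels that grow with the input.

**Corollary 11.** *Fix $w$. Consider $\top$-free ontologies with CIs of the forms $A\sqsubseteq\exists r.B$ and $D\sqsubseteq B$, where $A,B$ are names and $D$ has at most $w$ labeled non-root nodes. Normalize the left-hand sides as usual, and let all names except the fresh ones be abducible. Then $\mathcal S$ can be listed with polynomial delay. If every $D$ has role depth at most $g$, where $g\ge1$, then $\mathcal S_d=\mathcal S_{d+g}$ implies $\mathcal S_d=\mathcal S$.*

**Recognizing the Case.** The classification is effective (App. F).

**Theorem 12.** *Deciding whether a kernel has finite depth and deciding whether it has finite width are both ExpTime-complete.*

## 5 Conclusion

For hypotheses with atomic right-hand sides, the quadratic depth bound of [8] is essentially the best that can be computed efficiently in advance, unless P = NP. For problems over a fixed kernel, we have determined when the hypotheses already found allow an earlier stop. Waiting for unchanged levels works exactly when a uniform interpolant exists. Unless P = NP, an efficient completeness test exists exactly when the width is finite.

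The classification does not cover hidden names in generating CIs, which arise, for instance, when normalizing $A\sqsubseteq\exists r.\exists s.B$. Terms of the same type can then have different successors, and we leave this case open. We have not evaluated the algorithm experimentally.

## A Auxiliary Results

### A.1 Graphs and Rules

A *graph* has nodes labeled by sets of concept names and edges labeled by roles. We read it both as an interpretation and as a possibly infinite ABox. A homomorphism preserves edges and sends each node to one whose label includes its own. A *match* of a concept at $v$ is a homomorphism from its description tree that sends the root to $v$. We use the following standard fact about a TBox $\mathcal T$ as in Sect. 2.

**(F)** $\mathcal T\cup G\models B(v)$ iff some $\top$-free concept $D$ over the signature of $\mathcal T\cup\{B\sqsubseteq B\}$ with $\mathcal T\models D\sqsubseteq B$ has a match at $v$ in $G$.

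To see this, close the labels of $G$ under the non-generating CIs of $\mathcal T$ and all subsumptions between names entailed by $\mathcal T$. By induction, each name obtained has such a concept $D$. Attaching a canonical model of $B'$ wherever a CI $A\sqsubseteq\exists r.B'$ applies gives a model of $\mathcal T$, so nothing else is entailed.

Consequently, the names entailed at $v$ depend only on the part of $G$ reachable from $v$. They are preserved by homomorphisms and invariant under unraveling. For finite $G$ they can be computed in polynomial time.

Closed nodes are defined in graphs as in trees: their labels contain all visible names entailed there by $\mathcal K$. By (F), a graph without hidden names has only closed nodes iff it satisfies a basis. In that case, adding the entailed hidden names turns it into a model of $\mathcal K$, since $\mathcal K$ has no generating CIs.

*Proof of Lemma 4.* Every model of a basis expands to a model of $\mathcal K$. So if $\mathrm{dp}(\mathcal K)\le g$, the finitely many rules of depth at most $g$ form a uniform interpolant.

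Conversely, let $C\sqsubseteq D$ belong to a uniform interpolant of role depth at most $g$. Adding all entailed names to the tree of $C$ gives a model of $\mathcal K$, so $D$ then holds at the root. By (F), each added visible name comes from a rule whose left-hand side has a match in this tree, and thus has depth at most $g$. These rules entail $C\sqsubseteq D$. The rules of depth at most $g$ therefore entail the interpolant, and hence all rules. ∎

### A.2 Hypotheses as Sets of Pairs

Fix a problem over a kernel $\mathcal K$, and put $\mathrm{tp}(A)=\{B\in\Sigma\mid\mathcal T\models A\sqsubseteq B\}$. The least Herbrand model of $\Phi$ is the canonical tree model of $C_1$. Its root $\mathtt{sk}_0$ has type $u_0=\mathrm{tp}(C_1)$. A term of type $u$ has an $r$-child of type $\mathrm{tp}(B)$ for each CI $A\sqsubseteq\exists r.B$ with $A\in u$. Here we use that $C_1$, $A$ and $B$ are abducible. For the same reason, this tree $\mathfrak T$ consists exactly of the terms of nonempty type.

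Let $U$ be the set of these types, so $|U|\le m+1$. Identifying terms of equal type gives a graph on $U$, computable in polynomial time. The tree $\mathfrak T$ is its unraveling, up to repeated children.

We identify the CI $\sqcap\,u\sqsubseteq B$ with the pair $(u,B)\in U\times\Sigma$. For a set $S$ of pairs, let $S(u)=\{B\mid(u,B)\in S\}$, and define:

- $G[S]$, the graph on $U$ in which $u$ has the label $u\cup S(u)$;
- $\mathfrak T_d[S]$, the tree $\mathfrak T$ in which $t$ has the label $\tau(t)\cup S(\tau(t))$ if $|t|\le d$, and the empty label otherwise.

The set $S$ *works at depth $d$* if $\mathcal T\cup\mathfrak T_d[S]\models C_2(\mathtt{sk}_0)$. It *works* if it does so at some depth. Put

$$\mathrm{cl}(S)=\{(u,B)\in U\times\Sigma\mid\mathcal T\cup G[S]\models B(u)\}.$$

This is a closure operator computable in polynomial time. By (F), $S$ works iff $(u_0,C_2)\in\mathrm{cl}(S)$. The empty set does not work, because $\mathcal T\not\models C_1\sqsubseteq C_2$.

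**Lemma 13.** *For a problem over a kernel, $\mathcal S_d$ consists of the minimal sets that work at depth $d$, and $\mathcal S$ of the minimal sets that work.*

*Proof.* A matched clause $\varphi$ follows from $\Phi$ iff the definite clauses of $\Phi$ and the atoms $B_i^-(t_i)$ derive $C_2^-(\mathtt{sk}_0)$. Since $\top$ is absent, no original name is ever derived at a term containing a Skolem function of $\mathcal T^-$. The added atoms therefore leave the consequences of the clauses of $\mathcal T$ unchanged. So $\Phi\models\varphi$ iff $\mathcal T$ entails $C_2$ at the root of $\mathfrak T$ labeled with just the atoms $B_i(t_i)$.

Thus $\mathcal H(\varphi)$ works at the depth of $\varphi$. Conversely, if $S$ works at depth $d$, choose a minimal set of concept atoms of $\mathfrak T_d[S]$ that still yields $C_2(\mathtt{sk}_0)$. It defines a matched prime implicate $\varphi$ of depth at most $d$ with $\mathcal H(\varphi)\subseteq S$. The two families therefore have the same minimal elements. ∎

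### A.3 Saturated Graphs

A graph $G$ with labels in $\Sigma$ is *saturated* if its labels contain all abducible names entailed by $\mathcal T\cup G$. Let $G^+$ extend $G$ by a new node $x_B$ labeled $\mathrm{tp}(B)$ for each $B\in\Sigma$. For each CI $A\sqsubseteq\exists r.B$ of $\mathcal T$, every old or new node labeled with $A$ receives an $r$-edge to $x_B$. Induction on a concept $D$ gives:

**(M)** If $D$ has a match in $G^+$ at an old node $v$, then $\mathcal T\cup G\models D(v)$. If it has a match at $x_B$, then $\mathcal T\models B\sqsubseteq D$.

**Lemma 14.** *Let $\mathcal R$ consist of a basis of $\mathcal K$ and the non-generating CIs of $\mathcal V$. Then $G$ is saturated iff $G^+$ satisfies $\mathcal R$ at all old nodes.*

*Proof.* Since $\mathcal T\models\mathcal R$, (M) shows that $\mathcal R$ always holds at the new nodes, and holds at the old nodes if $G$ is saturated. Conversely, if $\mathcal R$ holds everywhere, adding hidden names turns $G^+$ into a model of $\mathcal K$. This is also a model of $\mathcal V$, which mentions no hidden name and whose generating CIs hold by construction. So no further abducible name is entailed. ∎

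## B Switches

*Proof of Lemma 6(1) and (2).* Let $\mathcal R$ be the set of rules of width less than $k$ for (1), or of depth less than $k$ for (2). We show that $\mathcal R$ fails to be a basis iff the required switch exists.

Suppose that the switch exists. By S1, all rules hold at its non-root nodes. Consider a match at the root of the left-hand side of a rule in $\mathcal R$. Some mark is not the image of a labeled node: in (1) there are too few such nodes, and in (2) the mark is too deep. The match survives lowering that mark, so by S2 the right-hand side is in the root label. The switch thus satisfies $\mathcal R$ although its root is not closed, and $\mathcal R$ is not a basis.

Conversely, suppose that $\mathcal R$ does not entail a rule $D\sqsubseteq B$. Close the labels of the tree $D$ under $\mathcal R$. Its root does not receive $B$, and so is not closed. Pass to the subtree at a deepest node that is not closed, and call its labeling $\ell^*$. This subtree satisfies both $\mathcal R$ and S1. Among the labelings that are pointwise contained in $\ell^*$, agree with it at the root, and satisfy S1, choose a minimal one $\ell$.

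For a non-root node $v$, let $\ell^\circ(v)$ be the set of visible names that $\mathcal K$ entails at $v$ once the label of $v$ alone is erased. Since $v$ is closed, $\ell^\circ(v)\subseteq\ell(v)$. Mark $v$ if this inclusion is strict. Lowering a marked $v$ to $\ell^\circ(v)$ leaves $v$ closed, because adding entailed names creates no new entailments. The other non-root nodes remain closed by monotonicity. By minimality of $\ell$, the root must become closed. Thus S2 holds.

Now erase all labels except those of the root and the marks. By induction from the leaves, $\mathcal K$ restores all of $\ell$. It therefore still entails at the root a visible name missing from the root label. After deleting unlabeled subtrees, we obtain a rule that $\ell^*$ violates, so this rule is not in $\mathcal R$. Its width is at most the number of marks, and its depth is at most the greatest depth of a mark (both are 0 if there is none). Hence there are at least $k$ marks in (1), and a mark at depth at least $k$ in (2). Surplus marks can be left unmarked. ∎

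*Proof of Lemma 6(3).* Call the set of all names, hidden or visible, that $\mathcal K$ entails at a node its *state*. It is determined by the node's label and the states and roles of its children. The *profile* of a non-root node $v$ of a switch consists of its state and the family of states it takes when one mark in its subtree is lowered. There are finitely many profiles.

Replacing the subtree at $v$ by a marked non-root subtree of a switch with the same profile again gives a switch. Indeed, nodes inside the inserted subtree are closed, also after any one lowering, as they were in the switch it came from. Nodes outside it only see its state. That state is unchanged unless a mark inside is lowered, in which case it equals the state produced by lowering some mark of the old subtree.

Next, a node $x$ has at most $|\mathcal K|$ children whose subtrees contain marks. To see this, lower a mark in the subtree of a child $y$. This changes the state of the root, and hence that of $x$. So for some CI $\exists r.A\sqsubseteq B$ of $\mathcal K$, the node $y$ was the only $r$-child of $x$ with $A$ in its state. Each CI singles out at most one child in this way.

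By (1), there are switches with arbitrarily many marks. Descend in one of them, always choosing the child with the most marks in its subtree. The count falls from $j$ to at least $(j-1)/|\mathcal K|$ in one step. With enough marks, the path has more distinct counts at non-root nodes than there are profiles. It then contains a non-root node $v$ above a node $v'$ with the same profile and fewer marks.

Fix this switch. Repeating the part between $v$ and $v'$ a total of $k$ times gives, by the replacement property, a switch with $O(k)$ nodes and at least $k$ marks. ∎

## C The Depth Bound

*Proof of Theorem 8(1).* Let $q=p+1$. With $i$ read modulo $p$ and $j$ modulo $q$, take the CIs

$$
P_i\sqsubseteq\exists r.P_{i+1},\qquad P_i\sqsubseteq\exists s.P_{i+1},
$$
$$
\exists r.A_{j+1}\sqsubseteq B_j,\qquad\exists s.A_{j+1}\sqsubseteq B'_j,\qquad B_j\sqcap B'_j\sqsubseteq A_j
$$

and the observation $P_0\sqsubseteq A_0$. Then $n=8p+6$ and $m=4p+2$. The tree $\mathfrak T$ is the full binary tree, and terms of depth $k$ have type $\{P_k\}$. Additional names $P_i$ in labels never help to derive names of the other kinds.

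For $0\le k<pq$, the sets $\{P_k\sqsubseteq A_k\}$ and $\{P_k\sqsubseteq B_k,\ P_k\sqsubseteq B'_k\}$ work, by induction on $k$. By the Chinese remainder theorem they cover all index pairs $(i,j)$. If $S$ contains none of them, no $A_j$ is derived anywhere in $G[S]$. So $\mathcal S$ consists of these $2pq$ sets.

Let $\mathcal H(\varphi)=\{P_{p-1}\sqsubseteq A_{q-1}\}$, and label $\mathfrak T$ by the atoms of $\varphi$. If $A_k$ is entailed at a term of depth $k$, then either it is given there, which forces $k\equiv-1\pmod{pq}$, or $A_{k+1}$ is entailed at both children. Starting from $A_0$ at the root, we find that $A_{q-1}$ is entailed at all $2^{pq-1}$ terms of depth $pq-1$. Each of their disjoint subtrees must contain an atom of $\varphi$. Finally, $pq-1=p^2+p-1$. ∎

*Proof of Theorem 8(2).* Let $\psi$ have $h\ge1$ clauses. Extend the TBox above by names $X,\bar X$ for the two literals of each variable and names $E_1,\dots,E_h$, and write $E_0$ for $A_0$. Add $X\sqcap\bar X\sqsubseteq E_h$ for each variable, and $E_{i-1}\sqcap Z\sqsubseteq E_i$ for each literal $Z$ of the $i$-th clause. The observation is $P_0\sqsubseteq E_h$.

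The new names do not occur in existential restrictions. So $E_h$ can be derived at the root only from the new names in $S(u_0)$ and possibly $E_0$. Suppose that $S$ works, but not at depth 0. Then $S(u_0)$ contains no complementary literals, and the derivation must run through the whole chain $E_0,\dots,E_h$. The literals in $S(u_0)$ then satisfy $\psi$. Thus $\mathcal S=\mathcal S_0$ if $\psi$ is unsatisfiable.

If $\psi$ has a satisfying assignment, let $S$ consist of $P_{p-1}\sqsubseteq A_{q-1}$ and the CIs $P_0\sqsubseteq Z$ for the true literals $Z$. This set works. It needs $A_0$ at the root, so by the argument for (1) it works at no depth $d<pq-1$. A minimal working subset of $S$ therefore lies in $\mathcal S\setminus\mathcal S_d$ for all such $d$.

We have $n=8p+6+O(|\psi|)$ and $m=4p+2$. Taking $p$ to be a sufficiently large constant multiple of $|\psi|$ gives $nm\le33(pq-1)$. ∎

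## D Upper Bounds

### D.1 Sufficiency in Theorem 9

By Lemma 4, we may assume $\mathrm{dp}(\mathcal K)\le g$. For a labeling $\lambda$ of $\mathfrak T$ by abducible names, let $\lambda^*$ be its saturation, obtained by adding all entailed abducible names.

**Lemma 15.** *Let $\mathrm{dp}(\mathcal K)\le g$ with $g\geq1$, and let $\mu$ be a saturated labeling of $\mathfrak T$. Suppose that $\lambda(t)\subseteq\mu(t)$, and that $\lambda^*(t')\subseteq\mu(t')$ for all descendants $t'$ of $t$ at distance $1,\dots,g$. Then $\lambda^*(t)\subseteq\mu(t)$.*

*Proof.* Restrict attention to the subtree at $t$. Let $\nu$ agree with $\lambda^*$, except that $\nu(t)=\lambda^*(t)\cap\mu(t)$. We apply Lemma 14 with a basis of depth at most $g$, so that all CIs of $\mathcal R$ have depth at most $g$.

A match of a left-hand side at $t$ in $\nu^+$ depends only on old labels within distance $g$ of $t$. It is therefore a match in both $(\lambda^*)^+$ and $\mu^+$, and the right-hand side belongs to $\nu(t)$. At the other old nodes, $\mathcal R$ holds as it does for $\lambda^*$. So $\nu$ is saturated. Since it contains $\lambda$, we get $\lambda^*(t)\subseteq\nu(t)$. ∎

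Given $S$, let $S'$ contain $(u,B)\in U\times\Sigma$ whenever $B$ is entailed at a term of type $u$ from the labels $\tau(t)\cup S(\tau(t))$ of the terms $t$ at distance $0,\dots,g$ below it. The choice of the term does not matter, since terms of equal type have isomorphic subtrees. We claim:

- **(i)** If $S'$ works at depth $d$, then $S$ works at depth $d+g$.
- **(ii)** If $S$ works at depth $e+1$, where $e\ge g$, then $S'$ works at depth $e$.

Claim (i) holds because all labels of $\mathfrak T_d[S']$ are entailed in $\mathfrak T_{d+g}[S]$.

For (ii), let $\lambda$ be the labeling of $\mathfrak T_{e+1}[S]$, and $\mu$ the saturation of $\mathfrak T_e[S']$. If $e-g<|t|\le e$, all descendants of $t$ labeled by $\lambda$ lie within distance $g$. Hence $\lambda^*(t)\subseteq S'(\tau(t))\subseteq\mu(t)$. Since $S\subseteq S'$, Lemma 15 extends this inclusion, one level at a time, up to the root. This proves (ii).

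Now suppose $\mathcal S_d=\mathcal S_{d+g}$. By Lemma 13, the same sets work at depths $d$ and $d+g$. Let $S$ work at depth $d+g+1$. By (ii), $S'$ works at depth $d+g$, and so at depth $d$. By (i), $S$ works at depth $d+g$, and so at depth $d$. Thus $\mathcal S_d=\mathcal S_{d+1}=\dots=\mathcal S_{d+g+1}$. Repeating the argument from $d+1$ onwards gives $\mathcal S_d=\mathcal S$. ∎

### D.2 Theorem 10(1) and Corollary 11

Choose a basis of width at most $w$, and let $\mathcal R$ be as in Lemma 14. Each left-hand side in $\mathcal R$ has at most $w+1$ labeled nodes, and all its leaves are labeled. Let $\mathcal F$ contain the singletons of $\Sigma$ and all node labels of these left-hand sides. For a fixed kernel we may simply include all subsets of $\Lambda$, so that $|\mathcal F|=O(N)$.

A *block* is a set $\{u\}\times F$ with $u\in U$ and $F\in\mathcal F$. A set of pairs is *small* if it is a union of at most $w+1$ blocks. There are $O(N^{2w+2})$ small sets.

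**Lemma 16.** *If $\mathrm{cl}(Y)\subseteq X$ for all small $Y\subseteq X$, then $\mathrm{cl}(X)=X$.*

*Proof.* The empty set is small, so $u\subseteq X(u)$, and the label of $u$ in $G[X]$ is $X(u)$. Consider a CI $D\sqsubseteq B$ of $\mathcal R$ and a match $f$ of $D$ at an old node $u$ of $G[X]^+$. We form $Y\subseteq X$ from two kinds of blocks:

- for each labeled node $v$ of $D$ with $f(v)$ old, the block $\{f(v)\}\times\ell(v)$;
- for each edge of $D$ mapped from an old node $u'$ to a new node, a singleton $\{(u',A)\}$ that caused this edge to be added.

No edge leads from a new node to an old one. So the edges of the second kind lead into disjoint subtrees of $D$, each of which has a labeled leaf mapped to a new node. Hence $Y$ is small. By construction $f$ is a match in $G[Y]^+$, and (M) gives $(u,B)\in\mathrm{cl}(Y)\subseteq X$. By Lemma 14, $G[X]$ is saturated. ∎

The next lemma is the exchange criterion of [11], applied to small sets.

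**Lemma 17.** *Let $\mathcal L\subseteq\mathcal S$ contain $\{(u_0,C_2)\}$. Then $\mathcal L=\mathcal S$ iff, for every $S\in\mathcal L$ and every small $Y$, the set $(S\setminus\mathrm{cl}(Y))\cup Y$ includes a member of $\mathcal L$.*

*Proof.* The closure of $(S\setminus\mathrm{cl}(Y))\cup Y$ includes $S$, so this set works. The condition is therefore necessary.

Conversely, suppose that some member of $\mathcal S$ is missing. Extend it to a maximal set $X$ of pairs that includes no member of $\mathcal L$. Then $X$ works but lacks $(u_0,C_2)$, so $\mathrm{cl}(X)\ne X$. Lemma 16 gives a small $Y\subseteq X$ and a pair $a\in\mathrm{cl}(Y)\setminus X$. By maximality, $X\cup\{a\}$ includes some $S\in\mathcal L$. Now $(S\setminus\mathrm{cl}(Y))\cup Y\subseteq X$, so the condition fails. ∎

Membership in $\mathcal S$ is decidable in polynomial time, by testing a set and all its single-element deletions. To decide completeness, discard the non-members from the list, check that $\{(u_0,C_2)\}$ is present, and apply Lemma 17.

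To enumerate $\mathcal S$, start a queue with $\{(u_0,C_2)\}$. On removing $S$ from the queue, greedily shrink $(S\setminus\mathrm{cl}(Y))\cup Y$ to a minimal working set, for each small $Y$. Enqueue the results not seen before, using a trie to recognize repetitions, and output $S$. Each round takes time $N^{2w+O(1)}$. By Lemma 17, all of $\mathcal S$ has been output when the queue is empty. This proves Theorem 10(1). ∎

For Corollary 11, normalizing the CIs $D\sqsubseteq B$ produces a conservative extension without generating CIs [2]. It is a kernel whose hidden names are the fresh ones, and the original CIs $D\sqsubseteq B$ form a basis. Using only the labels of this basis keeps $|\mathcal F|$ linear in the input, so the algorithm has polynomial delay. The stopping rule follows from App. D.1. ∎

## E Lower Bounds

### E.1 Building a Problem from a Switch

Take a switch for $\mathcal K$ with root $v_0$ and marks $v_1,\dots,v_k$, where $v_i$ has depth $\delta_i$. Take also an undirected graph whose vertices are divided into nonempty parts $W_1,\dots,W_k$. Two vertices *conflict* if they lie in different parts and are not adjacent. By a *clique* we mean a choice of one vertex from each part without conflicts.

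Form a graph $Z$ from the switch by replacing each mark $v_i$ with the vertices of $W_i$. Write $\hat z$ for the switch node from which $z$ originates. There is an $r$-edge from $z$ to $z'$ whenever the switch has one from $\hat z$ to $\hat z'$. Put $\mathrm{hi}(z)=\ell(\hat z)$. Put $\mathrm{lo}(z)=\ell_i$ for $z\in W_i$, and $\mathrm{lo}(z)=\mathrm{hi}(z)$ otherwise. Finally, add a node $*$ with $\mathrm{lo}(*)=\mathrm{hi}(*)=\emptyset$, and join it to every other node by an edge with a fresh role $s$.

We use fresh names $C_2$, $I_z$ for each node $z$ of $Z$, and $O_a$ for each vertex $a$. The TBox $\mathcal V$ consists of:

1. $I_z\sqsubseteq A$ for $A\in\mathrm{lo}(z)$, and $I_z\sqsubseteq\exists r.I_{z'}$ for each $r$-edge from $z$ to $z'$, including $r=s$;
2. $I_z\sqcap A\sqsubseteq C_2$ for $A\in\Lambda\setminus\mathrm{hi}(z)$, and for $A=I_{z'}$ with $z'\ne z$;
3. $I_a\sqcap A\sqsubseteq O_a$ for each vertex $a$ and $A\in\mathrm{hi}(a)\setminus\mathrm{lo}(a)$;
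4. $\exists s.C_2\sqsubseteq C_2$, and $\exists s.O_a\sqsubseteq O_a$ for each vertex $a$;
5. $O_a\sqcap O_b\sqsubseteq C_2$ for conflicting $a,b$.

Let $\mathcal T=\mathcal K\cup\mathcal V$, with the observation $I_*\sqsubseteq C_2$ and all non-hidden names abducible. For fixed $\mathcal K$, the size of the problem is quadratic in the number of nodes of $Z$.

For a conflict-free set $Q$ of vertices and $d\ge0$, define a labeling $M(Q,d)$ of the unraveling of $Z$ from $*$. A copy $t$ of $z$ receives $I_z$ and all $O_a$ with $a\in Q$. It also receives $\mathrm{hi}(z)$ if $z\in Q$ and $t$ has depth at most $d$, and $\mathrm{lo}(z)$ otherwise.

**Lemma 18.** *If $Q\cap W_i=\emptyset$ or $d\le\delta_i$ for some $i$, then adding hidden names turns $M(Q,d)$ into a model of $\mathcal T$.*

*Proof.* The CIs in 1 hold by construction, and the left-hand sides in 2 and 5 hold nowhere. The left-hand side in 3 can hold only if $a\in Q$. Each $O_a$ holds everywhere or nowhere, and $C_2$ holds nowhere, which gives 4. It remains to show that every node is closed. For this we disregard names outside $\Lambda$.

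Nothing is entailed by $\mathcal K$ at $*$, which has an empty label and only $s$-edges. Let $t$ be a copy of $z\notin\{*,v_0\}$. Its subtree maps homomorphically into the switch, with $t$ sent to $\hat z$. If $t$ carries $\mathrm{hi}(z)$, it is closed by S1. Otherwise $z\in W_j$ for some $j$ and $t$ carries $\ell_j$. The same map then goes into the switch with $v_j$ lowered, and $t$ is closed by S2.

The node $v_0$ has a single copy, at depth 1. The copies of vertices of $W_i$ below it have depth $\delta_i+1$. Under either assumption they all carry $\ell_i$. So this subtree maps into the switch with $v_i$ lowered, and its root is closed by S2. ∎

Taking $Q=\emptyset$ shows that the observation is not entailed and that $\mathrm{tp}(I_z)=\{I_z\}\cup\mathrm{lo}(z)$. We thus have a problem over $\mathcal K$. Its types can be identified with the nodes of $Z$, and $\mathfrak T$ is the unraveling just used.

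Call a pair $(z,A)$ *direct* if $A=C_2$ or if $I_z\sqcap A\sqsubseteq C_2$ is among the CIs in 2. The pair *mentions* a vertex $a$ if $A=O_a$, or if $z=a$ and $A\in\mathrm{hi}(a)\setminus\mathrm{lo}(a)$. Each pair mentions at most one vertex. A set of pairs is *clean* if it has no direct pair and does not mention two conflicting vertices.

**Lemma 19.** *In this problem:*

1. *Every set that is not clean has a subset of at most two pairs that works at depth 1.*
2. *If a clean set works at depth $d$, then it mentions all vertices of some clique, and $d>\delta_i$ for all $i$.*
3. *If there is a clique, then some clean set works.*

*Proof.* (1) Every node of $Z$ has a copy at the root or at an $s$-child of the root. A direct pair thus yields $C_2$ at the root by the CIs in 2 and 4. A pair mentioning $a$ yields $O_a$ there by those in 3 and 4. Two conflicting vertices then yield $C_2$ by those in 5.

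(2) Let $S$ be clean and $Q$ the set of vertices it mentions. The labeling of $\mathfrak T_d[S]$ is contained in $M(Q,d)$, where $C_2$ holds nowhere. If $S$ works at depth $d$, Lemma 18 forces $Q$ to meet every part and $d$ to exceed every $\delta_i$.

(3) For a clique $Q$, take the pairs $(a,A)$ with $a\in Q$ and $A\in\mathrm{hi}(a)\setminus\mathrm{lo}(a)$. This set $S$ is clean, and the switch has a match at $v_0$ in $G[S]$. By S1, a visible name outside $\mathrm{hi}(v_0)$ is entailed at $v_0$. The CIs in 2 and 4 give $C_2$ at $*$. ∎

### E.2 Consequences

*Necessity in Theorem 9.* Suppose that $\mathcal K$ has no uniform interpolant of role depth at most $g$. By Lemmas 4 and 6, there is a switch with a mark at depth at least $g+1$. Keep only this mark, and apply the construction to a graph with one vertex.

By Lemma 19(1) and (2), the sets that work at any depth from 1 to $g+1$ are exactly those that are not clean. So $\mathcal S_1=\mathcal S_{1+g}$. By Lemma 19(3), some clean set works, so $\mathcal S\ne\mathcal S_1$. ∎

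*Proof of Theorem 10(2).* A missing member of $\mathcal S$ has polynomial size and can be verified in polynomial time by Lemma 13. So completeness is in coNP.

Deciding whether a graph with $k\ge3$ given parts has a clique is NP-complete when $k$ is part of the input. By Lemma 6(3), we can build the problem of App. E.1 in polynomial time. By exhaustive testing, we can also compute in polynomial time the list $\mathcal L$ of members of $\mathcal S$ with at most two pairs.

If there is no clique, Lemma 19(1) and (2) give $\mathcal S=\mathcal L$. If there is one, take a minimal working subset of the clean set from Lemma 19(3). It is clean, so it mentions at least $k\ge3$ vertices and is not in $\mathcal L$. This proves coNP-hardness.

An output-polynomial algorithm would also decide the clique problem. Run it for the time it is allowed when $|\mathcal S|=|\mathcal L|$. There is no clique iff it halts within that time with output $\mathcal L$. ∎

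*Proof of Theorem 10(3).* Let $3\le w<\infty$ and fix a switch with $w$ marks. For a graph with $\nu$ vertices in $w$ parts, the construction has size $O(\nu^2)$ and $O(\nu^2)$ pairs, so $|\mathcal L|=O(\nu^4)$. As above, an algorithm with running time $O((N+|\mathcal S|)^{cw})$, where $cw\ge1$, decides the clique problem in time $O(\nu^{4cw})$, up to logarithmic factors. One only checks that it halts in time and outputs no set with more than two pairs.

The Exponential Time Hypothesis implies that, for some $\varepsilon>0$, 3-colorability of $h$-vertex graphs cannot be decided in time $O(2^{\varepsilon h})$ [9]. The usual reduction splits the vertices into $w$ groups of nearly equal size, takes the proper colorings of each group as a part, and joins compatible colorings. If a part is empty, the answer is negative. Otherwise we have a clique problem with $\nu\le w\,3^{\lceil h/w\rceil}$, which would be solved in time $3^{4ch}h^{O(1)}$. This is a contradiction if $3^{4c}<2^{\varepsilon}$ and $w\ge\max(3,1/c)$. ∎

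## F Deciding Depth and Width

*Proof of Theorem 12.* Finite depth is in ExpTime by Lemma 4, since the existence of a uniform interpolant of an $\mathcal{EL}$ TBox is decidable in ExpTime [13].

For width, we use Seidl's theorem [14]: it is decidable in polynomial time whether a finite tree automaton has a bound on its number of accepting runs per input. Encode description trees as binary trees by the first-child/next-sibling encoding, storing at each node its label and incoming role. A deterministic bottom-up automaton of exponential size can compute which left-hand sides $\exists r.A$ of $\mathcal K$ a sequence of sibling subtrees supplies to its parent. It can thereby tell which nodes are closed.

Run two copies of this automaton together. The first checks S1. For the second, guess exactly one non-root node and a proper subset of its label, record this guess in the run at that node, and check that all nodes are closed after the lowering. Accepting runs correspond bijectively to successful guesses.

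Since S2 concerns each mark separately, a tree with successful guesses at exactly $k\geq1$ nodes is a switch with $k$ marks. It has between $k$ and $k\,2^{|\Lambda|}$ accepting runs. By Lemma 6(1), the width is finite iff the number of runs is bounded. This gives the ExpTime upper bound.

For hardness, we reduce from language inclusion for nondeterministic tree automata, which is ExpTime-complete [15]. Let $\mathfrak A_1,\mathfrak A_2$ be bottom-up automata over letters of rank 0 and 2, with disjoint states and single final states $F_1,F_2$. Regard letters and states as concept names. Translate a transition $a\to q$ into $a\sqsubseteq q$, and a transition $f(q_1,q_2)\to q$ into

$$f\sqcap\exists r_1.q_1\sqcap\exists r_2.q_2\sqsubseteq q.$$

With fresh symbols $A,E,X,s$, add

$$A\sqsubseteq X,\qquad E\sqcap\exists s.X\sqsubseteq X,\qquad F_1\sqcap\exists s.X\sqsubseteq F_2.$$

Normalize, and hide $X$, the states of $\mathfrak A_1$, and the names introduced by normalization.

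Suppose that $L(\mathfrak A_1)\subseteq L(\mathfrak A_2)$, and take a graph over the visible signature that satisfies the CIs of $\mathfrak A_2$. The name $F_1$ is derived at a node only if a tree accepted by $\mathfrak A_1$ has a match there, and then $F_2$ is already in its label. So all nodes are closed. The CIs of $\mathfrak A_2$ thus form a finite basis, and both depth and width are finite.

Otherwise, take a tree in $L(\mathfrak A_1)\setminus L(\mathfrak A_2)$. Label each node with its letter and all states that $\mathfrak A_2$ can reach there. Attach to the root an $s$-path of $k$ nodes labeled $\{E\}$, followed by one node labeled $\{A\}$. The only visible name that is entailed but missing is $F_2$ at the root. It is no longer entailed once any one $E$ is erased. This is a switch with $k$ marks for every $k$, so both width and depth are infinite. ∎
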